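# STOPPING THE ROW AND COLUMN ALGORITHM FOR ISOTONIC REGRESSION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The algorithm of Dykstra and Robertson approaches the isotonic regression of a table by smoothing rows and columns in turn. We show that, with equal weights, its first cycle can be a better estimator than its limit by a power of the sample size. Consider a square table of $n$ observations on a twice continuously differentiable surface with positive partial derivatives, the errors being independent and sub-Gaussian with a positive Lipschitz variance. Any fixed number of cycles gives mean absolute error $O(n^{-5/18})$, while the error of the limit is at least $n^{-1/4}$ up to a logarithmic factor. At interior points the first cycle has a Chernoff limit distribution. Without smoothness the ranking is reversed. Over bounded isotonic square tables with normal errors, the maximum mean squared error after $k$ cycles has exact order $(kn)^{-1/3}$ for all $k\le n^{1/2}(\log n)^{-10}$.

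AMS Classification Numbers: Primary 62G08, 62G20; Secondary 62E20, 65K05

Key Words and Phrases: Isotonic regression, Dykstra's algorithm, early stopping, Chernoff's distribution, superefficiency, dual convex cones.

**1. INTRODUCTION.** A regression function which is nondecreasing in each of two variables can be estimated from a table in a very simple way. One applies the pool adjacent violators algorithm to every row, and then to every column of the result. Makowski (1974) considered the consistency of such estimators. Kolen and Whitney (1978), who were predicting college grades from test scores and high school records, averaged the tables produced by the two possible orders of smoothing. Dykstra and Robertson (1981) regarded these procedures as ad hoc substitutes for the least squares isotonic regression. They proved that the least squares solution is obtained in the limit if the smoothings are repeated with suitable corrections. The simple estimator is exactly the first cycle of their algorithm, so it is natural to ask what the later cycles contribute to the accuracy of the estimate.

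Subsequent work has concentrated on numerical convergence and on the limit. The iteration converges geometrically for a fixed table (cf. Deutsch and Hundal (1994)). For bounded isotonic square tables with $n$ cells and normal errors, Chatterjee, Guntuboyina and Sen (2018) showed that no estimator has maximum mean squared error of smaller order than $n^{-1/2}$, and that least squares attains this order up to a factor $(\log n)^4$. At a point where both partial derivatives are positive, Han and Zhang (2020) found the rate $n^{-1/4}$ and a limit distribution for the related max-min block estimator, and they proved that this rate is locally minimax. Deng, Han and Zhang (2021) derived confidence intervals with lengths of that order. Guyader, Hengartner, Jégou and Matzner-Løber (2015) proved consistency for a stopped isotonic iteration in a different, univariate problem. We know of no earlier statistical rate or limit distribution for the iterates of the row and column algorithm.

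In this paper we show, for equal weights, that on smooth surfaces with positive partial derivatives the ad hoc estimator is the better one. On a square table its mean absolute error is $O(n^{-5/18})$, and so is the error after any fixed number of cycles. At each such surface the error of the least squares solution is at least $n^{-1/4}$, apart from a logarithmic factor. We also find the limit distributions of the first cycle and of the Kolen and Whitney average, and we obtain confidence intervals of length $O_p(n^{-5/18})$ which require no bandwidth and no estimate of a variance or derivative. The errors are assumed independent and sub-Gaussian, with a positive Lipschitz variance function. This includes binomial proportions with a common number of trials and probabilities away from 0 and 1.

The exponent has a simple explanation. Isotonic regression of $m$ observations with standard deviation $\tau$ has error of order $(\tau^2/m)^{1/3}$. Smoothing the rows of an $a\times a$ table leaves errors of order $a^{-1/3}$ which are nearly unbiased and are independent along each column. Smoothing the columns then leaves $(a^{-2/3}/a)^{1/3}=n^{-5/18}$. The closest earlier result is that of Banerjee, Durot and Sen (2019). They showed that an average of univariate isotonic regressions on subsamples can converge faster than the regression on the whole sample, at a cost in maximum risk. Here the averaging is done by the second smoothing, which chooses its own window.

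Our other main result determines the cost in maximum risk, and the speed at which further cycles remove it. For bounded isotonic square tables with normal errors, the maximum mean squared error after $k\le n^{1/2}(\log n)^{-10}$ cycles lies between two constant multiples of $(kn)^{-1/3}$. Up to logarithmic factors, therefore, $n^{1/2}$ cycles are necessary and sufficient for minimax accuracy.

Section 2 collects the facts that we need about one dimensional smoothing. Smooth surfaces are treated in Section 3 and the maximum risk in Section 4. Section 5 gives the confidence intervals and a rule for choosing between the first cycle and the limit.

**2. SOME PRELIMINARIES.** A table is a real function $X=(x_{ij})$ on $\{1,\dots,a\}\times\{1,\dots,b\}$, and $n=ab$. A row is obtained by fixing $j$. We write $X(A)$ for the sum of $X$ over a set $A$ of cells, and put

$$(X,Y)=\sum x_{ij}y_{ij},\qquad \|X\|^2=(X,X),\qquad |X|_1=n^{-1}\sum|x_{ij}|.$$

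The letters $c$ and $C$ denote positive constants which do not depend on the size of the table and may change from line to line.

Let $K_r$ and $K_c$ be the cones of tables with nondecreasing rows and with nondecreasing columns. Let $T$ be one dimensional isotonic regression with equal weights. Applying $T$ to all rows, or to all columns, gives the projections $T_r$ and $T_c$ onto these cones. The map $T$ preserves order and sums and commutes with the addition of constants. It is therefore distance reducing in the $\ell_1$ and $\ell_\infty$ norms (cf. Yang and Barber (2019)). Since $T$ preserves order, $T_cT_rX$ always lies in $K_r\cap K_c$.

The dual cone $K_r^*=\{P;\ (P,X)\le0\text{ for all }X\in K_r\}$ consists of the tables whose partial row sums $\bar p_{ij}=\sum_{l\le i}p_{lj}$ are nonnegative and vanish at $i=a$. For such a table,

$$-(P,X)=\sum_{j}\sum_{i<a}\bar p_{ij}(x_{i+1,j}-x_{ij}).\tag{2.1}$$

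The cone $K_c^*$ is described similarly. Every $X$ is uniquely the sum of two orthogonal tables in $K_r$ and $K_r^*$, namely $T_rX$ and $DX=X-T_rX$. We shall need the identity

$$D(DX+F)=D(X+F),\qquad F\in K_r.\tag{2.2}$$

To see this, recall that the partial sums of $DX$ are the heights of the cumulative sums of $X$ above their greatest convex minorant. They are thus subadditive in $X$. Hence the partial sums of $P=D(DX+F)$ lie between zero and those of $DX$, and (2.1) gives $(P,T_rX)=0$. The two terms of $X+F=[T_rX+T_r(DX+F)]+P$ are then orthogonal, which proves (2.2).

Let $G^*$ be the projection of a table $G$ onto $K_r\cap K_c$. For every upper set $U$ we have $G(U)\le G^*(U)$, with equality when $U=\{G^*>t\}$ (see Barlow, Bartholomew, Bremner and Brunk (1972)). It follows that

$$\{G^*>t\}\ \text{ maximizes }\ \sum_{(i,j)\in U}(g_{ij}-t)\ \text{ over upper sets }U.\tag{2.3}$$

Let $W$ be two-sided standard Brownian motion and let $Z$ minimize $W(t)+t^2$. The distribution of $Z$, known as Chernoff's, is continuous and symmetric. Put $\nu^2=EZ^2$. Parts (a) and (b) of the next lemma are versions of results of Zhang (2002) and Brunk (1970) in which the noise level is allowed to shrink.

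**Lemma 2.1.** *Let $y_l=\mu_l+\xi_l$, $1\le l\le m$, where $c\le m(\mu_{l+1}-\mu_l)\le C$ and the $\xi_l$ are independent with mean zero and $E\xi_l^4\le C\tau^4$. Put $h=(m\tau)^{2/3}$ and $t_i=\min(i,m+1-i)$.*

*(a) For every $i$, $\ \{E((Ty)_i-\mu_i)^4\}^{1/4}\le C(h/m+\tau t_i^{-1/2})$.*

*(b) Suppose that $m\to\infty$, $\tau=O(1)$, $m\tau\to\infty$ and $i/m\to x\in(0,1)$. Suppose also that $m(\mu_{l+1}-\mu_l)\to\gamma$ and $E\xi_l^2/\tau^2\to1$ whenever $l/m\to x$. Then $(m/h)((Ty)_i-\mu_i)$ converges in distribution to $(4\gamma)^{1/3}Z$.*

*(c) In the situation of (b), let $y'=\mu+\xi'$, where $\xi'$ is distributed as $\xi$ and the pairs $(\xi_l,\xi_l')$ are independent. If $\sum_{|l-i|\le uh}E(\xi_l-\xi_l')^2=o(h\tau^2)$ for every fixed $u$, then $(Ty)_i-(Ty')_i=o_p(h/m)$.*

**Proof.** Let $d=\min(t_i,\lceil h\rceil)$ and let $S_l$ be the sum of the $l$ errors ending at position $i+d-1$. The min-max formula gives

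$$(Ty)_i-\mu_i\le C(d-1)/m+\max_{l\ge d}|S_l|/l.$$

Since $ES_l^4\le Cl^2\tau^4$, Doob's inequality on the ranges $2^sd\le l<2^{s+1}d$ bounds the $L_4$ norm of the maximum by $C\tau d^{-1/2}$. The lower bound is symmetric, and $\tau h^{-1/2}=h/m$. This proves (a).

For (b), put $V(t)=(m/h^2)\sum_{i<l\le i+th}(y_l-\mu_i)$, with the usual sign convention for $t<0$. By the invariance principle $V$ converges in distribution, uniformly on compact sets, to $W(t)+\gamma t^2/2$. The event $(Ty)_i\le\mu_i+zh/m$ occurs exactly when the largest minimizer of $V(t)-zt$ on the grid $t=(l-i)/h$, $0\le l\le m$, is nonnegative. For large $s$ the mean of $V(t)-zt$ exceeds $c4^s$ on $2^s\le|t|\le2^{s+1}$, so Kolmogorov's inequality bounds the probability of a minimizer there by $C8^{-s}$. The minimizers are therefore tight. By the argmin theorem (Kim and Pollard (1990)) they converge in distribution to the minimizer of $W(t)+\gamma t^2/2-zt$, which is distributed as $z/\gamma+(2/\gamma)^{2/3}Z$. This is nonnegative with probability $\Pr\{(4\gamma)^{1/3}Z\le z\}$.

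Under (c), Kolmogorov's inequality shows that the processes formed from $y$ and $y'$ converge jointly to the same limit, and hence so do their minimizers. For each $z$, the probability that exactly one of the two normalized estimates is at most $z$ thus tends to zero. Both are tight, so their difference tends to zero in probability. ∎

The following is the smooth case of Theorem 1 of Dai, Song, Barber and Raskutti (2020).

**Lemma 2.2.** *Let $y_l=\mu(l/m)+\xi_l$, where $c\le\mu'\le C$ and $|\mu''|\le C$. Let the $\xi_l$ be independent with mean zero, with $Ee^{t\xi_l}\le e^{Ct^2}$ for all $t$, and with standard deviations satisfying $\sigma_l\ge c$ and $|\sigma_{l+1}-\sigma_l|\le C/m$. There is a constant $C'$, depending only on these bounds, such that*

$$|E(Ty)_i-\mu(i/m)|\le C'm^{-2/3}(\log m)^{10/3}\quad\text{whenever}\quad t_i\ge C'm^{2/3}(\log m)^{1/3}.$$

Finally, let $N(X)$ be the maximum of $|X(I)|/|I|^{1/2}$ over rectangles of cells $I$. There are at most $n^2$ rectangles. For every rectangle $I$ and upper set $U$,

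$$|X(U\cap I)|\le N(X)\,|I|^{1/2}(1+\log_2a).\tag{2.4}$$

Indeed, let $I$ have width $u$ and height $v$, and cut it at the place where the boundary of $U$ crosses its middle column. This leaves one rectangle inside $U$, one outside $U$, and two undecided rectangles of width at most $u/2$ which have no row in common. Repeat the operation on the undecided rectangles. Stage $d=0,1,\dots$ produces at most $2^d$ rectangles inside $U$, of width at most $u2^{-d}$ and total height at most $v$. By the Schwarz inequality they contribute at most $N(X)(uv)^{1/2}$.

**3. THE ALGORITHM STOPPED EARLY.** Starting from the data $G$ and from $Q^{(0)}=0$, the $k$th cycle of the algorithm consists of two steps.

1. Put $\hat G^{(k)}=T_r(G-Q^{(k-1)})$ and $P^{(k)}=G-Q^{(k-1)}-\hat G^{(k)}$.

2. Put $\tilde G^{(k)}=T_c(G-P^{(k)})$ and $Q^{(k)}=G-P^{(k)}-\tilde G^{(k)}$.

The tables $P^{(k)}\in K_r^*$ and $Q^{(k)}\in K_c^*$ are the negatives of the row and column increments of Dykstra and Robertson (1981). They proved that $\|\tilde G^{(k)}\|$ is nonincreasing and that $\tilde G^{(k)}\to G^*$. The first cycle gives the isotonic table $\tilde G^{(1)}=T_cT_rG$ in $O(n)$ operations.

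Throughout this section $G=F+\varepsilon$, where $f_{ij}=f(i/a,j/b)$, and we make the following assumptions.

(A1) The function $f$ is twice continuously differentiable on $[0,1]^2$, and $f_x$ and $f_y$ are positive there.

(A2) The errors are independent with mean zero, and $Ee^{t\varepsilon_{ij}}\le e^{Ct^2}$ for all $t$. Their standard deviations are $\sigma(i/a,j/b)$, where $\sigma$ is positive and Lipschitz on $[0,1]^2$.

(A3) For a fixed $\delta>0$, $\ a^{1/3+\delta}\le b\le a^{4/3-\delta}$.

Put $\rho=a^{-2/9}b^{-1/3}$, which is $n^{-5/18}$ for a square table. Since $\rho\,n^{1/4}=(a/b^3)^{1/36}\le a^{-\delta/12}$, the two bounds in the following theorem are separated by a power of $n$.

**Theorem 3.1.** *Assume (A1)–(A3). For every fixed $k\ge1$ and all large $a$,*

$$E|\tilde G^{(k)}-F|_1\le C_k\,\rho,\tag{3.1}$$

*whereas*

$$E|G^*-F|_1\ge c\,n^{-1/4}(\log n)^{-10}.\tag{3.2}$$

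**Proof.** For (3.1) we compare the algorithm with a version whose rows remain independent. For fixed $s\ge1$ put

$$P_s=D(sF+\varepsilon),\qquad X=T_r(sF+\varepsilon)-sF,\qquad G_s=T_c(G-P_s)=T_c(F+X).$$

We first show, with constants depending on $s$, that

$$E|G_s-F|_1\le C\rho.\tag{3.3}$$

The entries in any column of $X$ are independent. Suppose that $\min(i,a+1-i)\ge C'a^{2/3}(\log a)^{1/3}$. By Lemmas 2.1(a) and 2.2, the entries of column $i$ have $L_4$ norms at most $Ca^{-1/3}$ and means bounded in absolute value by $Ca^{-2/3}(\log a)^{10/3}$. The latter bound is $o(\rho)$ by (A3), and removing the means changes the smoothed column by no more than this amount. A second use of Lemma 2.1(a), with $m=b$ and $\tau=a^{-1/3}$, bounds the expected error, averaged over the column, by $C(\rho+a^{-1/3}b^{-1/2})\le C\rho$. In the remaining columns we use the fact that $T$ reduces $\ell_1$ distance. Their contribution to (3.3) is at most

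$$Ca^{-1}\sum_{1\le t\le C'a^{2/3}(\log a)^{1/3}}(a^{-1/3}+t^{-1/2})=o(\rho).$$

This proves (3.3).

Now $P^{(1)}=P_1$ and $P^{(s+1)}=D(P^{(s)}+\tilde G^{(s)})$, while (2.2) gives $P_{s+1}=D(P_s+F)$. Write $d_s=|P^{(s)}-P_s|_1$. The map $D$ at most doubles $\ell_1$ distances, so

$$|\tilde G^{(s)}-F|_1\le d_s+|G_s-F|_1,\qquad d_{s+1}\le2d_s+2|\tilde G^{(s)}-F|_1.$$

Thus (3.1) follows from (3.3) by induction.

We turn to (3.2). We shall show that if two neighboring level curves of $G^*$ were both very accurate, the sum of the errors between them would be nearly determined by the other errors. This comparison of a bulk fluctuation with a boundary cost is in the spirit of Aizenman and Wehr (1990).

Identify the cell $(i,j)$ with the point $(i/a,j/b)$, and put

$$r=n^{-1/4}(\log n)^{-2},\qquad L=r(\log n)^4.$$

By (A3), both $ar$ and $br$ tend to infinity. Fix $(x_0,y_0)\in[1/4,3/4]^2$ and let $\lambda=f(x_0,y_0)$. Let $S$ and $S'$ be the strips of cells with $x_0\le x\le x_0+L$ and $x_0-L\le x\le x_0+2L$. Let $\Omega_0$ be the part of $S'$ where $|y-y_0|\le C_1L$. We take $C_1$ so large that $f>\lambda+4r$ on the top row of $\Omega_0$ and $f<\lambda-r$ on its bottom row. We claim that, uniformly in $(x_0,y_0)$,

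$$\Pr\{|G^*-F|\le r\text{ throughout }\Omega_0\}\to0.\tag{3.4}$$

By (A2) and the union bound, $N(\varepsilon)\le C(\log n)^{1/2}$ with probability tending to one. Suppose that this inequality and the event in (3.4) both hold. For $t=\lambda$ and $t=\lambda+3r$, the set $U_t=\{G^*>t\}$ then satisfies

$$\{f>t+r\}\subset U_t\subset\{f>t-r\}\quad\text{within }S'.\tag{3.5}$$

This is immediate in $\Omega_0$, and it extends up and down the columns by monotonicity.

Let $B_1,B_2,B_3$ be the parts of $S$ on which $f-\lambda$ lies in $(-r,r]$, $(r,2r]$ and $(2r,4r]$, and let $B$ be their union. Each has between $cnrL$ and $CnrL$ cells. Call an upper set admissible if, within $S'$, it contains $\{f>\lambda+4r\}$ and is contained in $\{f>\lambda-r\}$. Both sets $U_t$ are admissible. We next show that, for both values of $t$ and every admissible $V$,

$$\varepsilon(V\cap B)\le\varepsilon(U_t\cap B)+\Delta,\qquad \Delta=C\{rn^{1/2}(\log n)^{3/2}+nr^2L\}.\tag{3.6}$$

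Describe an upper set $U$ by the nonincreasing function $\alpha_U(i)$ which counts the cells of column $i$ outside $U$. Let $i_0$ and $i_1$ be the first and last columns of $S$, and write $U=U_t$. Define an upper set $U'$ by

$$\alpha_{U'}(i)=\begin{cases}\max\{\alpha_U(i),\alpha_V(i_0)\},&i<i_0,\\ \alpha_V(i),&i_0\le i\le i_1,\\ \min\{\alpha_U(i),\alpha_V(i_1)\},&i>i_1.\end{cases}$$

In $S'$ the boundaries of $U$ and $V$ lie within $Cr$ of the curve $f=\lambda$, whose slope is between $-C$ and $-c$. Hence $\alpha_U(i)\ge\alpha_V(i_0)$ once $i\le i_0-Car$. This holds first inside $S'$, since $r=o(L)$, and then further to the left by monotonicity. The corresponding statement holds on the right. Thus $U$ and $U'$ differ only in $B$ and in two rectangles adjoining $S$ with sides at most $Cr$. On these sets $|f-t|\le Cr$, so the terms $f_{ij}-t$ change the sum in (2.3) by at most $Cnr^2L$. By (2.4), the errors in the two rectangles change it by at most $Crn^{1/2}(\log n)^{3/2}$. Since $U$ maximizes this sum, (3.6) follows.

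Let $\Gamma_s$ be the maximum of $\varepsilon(V\cap B_s)$ over all upper sets $V$, and put $\Gamma=\Gamma_1+\varepsilon(B_2)+\varepsilon(B_3)$. By (3.5),

$$\varepsilon(U_\lambda\cap B)\le\Gamma,\qquad \varepsilon(U_{\lambda+3r}\cap B)\le\Gamma_3.$$

Moreover, each of $\Gamma$ and $\Gamma_3$ equals $\varepsilon(V\cap B)$ for an admissible $V$. To see this, replace a maximizing set $V$ by $(V\cap\{f>t-r\})\cup\{f>t+r\}$ for the appropriate $t$. Two applications of (3.6) now give

$$|\varepsilon(B_2)+\Gamma_1+\varepsilon(B_3)-\Gamma_3|\le\Delta.$$

But $\varepsilon(B_2)$ is independent of the other three terms and has variance at least $cnrL$. By the Berry–Esseen theorem, the last inequality has probability at most

$$C(\Delta+1)(nrL)^{-1/2}\le C(\log n)^{-1/2}.$$

This proves (3.4).

Since $G^*$ is isotonic and $f$ is Lipschitz, an error exceeding $r$ in one cell forces an error exceeding $r/2$ in at least $cnr^2$ cells within distance $r$ of it. We can choose $cL^{-2}$ points $(x_0,y_0)$ for which the $r$-neighborhoods of the sets $\Omega_0$ are disjoint. Therefore $E|G^*-F|_1\ge cr^3L^{-2}$, which is (3.2). ∎

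For the first cycle the rate $\rho$ is exact, and the limit distribution is the one familiar from a single variable.

**Theorem 3.2.** *Assume (A1)–(A3), and let $(i/a,j/b)\to(x,y)\in(0,1)^2$ as $a\to\infty$. Then, in distribution,*

$$\rho^{-1}(\tilde g^{(1)}_{ij}-f_{ij})\to\kappa Z,\qquad \kappa=(4\nu^2f_y)^{1/3}(4\sigma^2f_x)^{2/9},\tag{3.7}$$

*where the functions are evaluated at $(x,y)$. If $a=b$, the Kolen and Whitney average $\bar G=(T_cT_rG+T_rT_cG)/2$ satisfies*

$$n^{5/18}(\bar g_{ij}-f_{ij})\to(\kappa Z+\kappa'Z')/2.\tag{3.8}$$

*Here $Z'$ is an independent copy of $Z$, and $\kappa'$ is $\kappa$ with $f_x$ and $f_y$ interchanged.*

**Proof.** The variables $\xi_l=\hat g^{(1)}_{il}-E\hat g^{(1)}_{il}$, $1\le l\le b$, are independent. Put $\tau=\nu(4\sigma^2f_x/a)^{1/3}$. Lemma 2.1(a) gives $E\xi_l^4\le C\tau^4$ for all $l$. If $l/b\to y$, Lemma 2.1(b) applied to row $l$ gives

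$$a^{1/3}(\hat g^{(1)}_{il}-f_{il})\to(4\sigma^2f_x)^{1/3}Z.$$

The fourth moments are bounded, so $E\xi_l^2/\tau^2\to1$. By Lemma 2.2, column $i$ of $\hat G^{(1)}$ differs from $(f_{il}+\xi_l)_l$ by $o(\rho)$, uniformly in $l$. The two smoothed columns therefore also differ by $o(\rho)$. Finally, $b\tau\to\infty$ by (A3). Lemma 2.1(b) applied to $(f_{il}+\xi_l)_l$ gives

$$(b/\tau^2)^{1/3}(\tilde g^{(1)}_{ij}-f_{ij})\to(4f_y)^{1/3}Z,$$

which is (3.7).

For (3.8) it remains to show that the two estimates are asymptotically independent. Let

$$A=\{(u,v);\ |u-i|>a^{1/2},\ |v-j|\le a^{1/2}\},$$

and replace every error outside $A$ by an independent copy. A row $v$ with $|v-j|\le a^{1/2}$ has only $o(a^{2/3})$ entries replaced. By Lemma 2.1(a) and (c), the mean squared change in $\hat g^{(1)}_{iv}$ is $o(a^{-2/3})$, uniformly in such $v$. For the column smoothing, $h$ is of order $a^{4/9}=o(a^{1/2})$. Lemma 2.1(c) thus applies again, and $(T_cT_rG)_{ij}$ changes by $o_p(\rho)$.

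Treat $(T_rT_cG)_{ij}$ in the same way, using new copies and the set $\{(u,v);\ |u-i|\le a^{1/2},\ |v-j|>a^{1/2}\}$. This set is disjoint from $A$, so the two modified estimates are independent. ∎

**4. THE NUMBER OF CYCLES.** We now drop all smoothness assumptions. Let $a=b$ and $G=F+\varepsilon$, where the errors are independent and standard normal. Put

$$\mathcal R_k=\sup_F\ n^{-1}E\|\tilde G^{(k)}-F\|^2,$$

the supremum being over all $F\in K_r\cap K_c$ with entries in $[0,1]$. Constants in this section are absolute.

**Theorem 4.1.** *For all large $n$,*

$$\mathcal R_k\le C\{(kn)^{-1/3}+n^{-1/2}(\log n)^3\}\quad\text{for every }k\ge1,\tag{4.1}$$

*and*

$$c(kn)^{-1/3}\le\mathcal R_k\le C(kn)^{-1/3}\quad\text{for }1\le k\le n^{1/2}(\log n)^{-10}.\tag{4.2}$$

**Proof.** For $P\in K_r^*$ and $Q\in K_c^*$ define

$$\Phi(P,Q)=\|\varepsilon-P-Q\|^2-2(F,P)-2(F,Q),\qquad \Phi_k=\Phi(P^{(k)},Q^{(k)}).$$

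The three terms are nonnegative, and the first term of $\Phi_k$ is $\|\tilde G^{(k)}-F\|^2$. Also, $\Phi(P,Q)$ differs from $\|G-P-Q\|^2$ by a quantity which does not involve $P$ or $Q$. We begin with an inequality of a kind familiar in convex optimization (cf. Chambolle and Pock (2015)):

$$\Phi_k+k^{-1}\|Q^{(k)}-Q\|^2\le\Phi(P,Q)+k^{-1}\|Q\|^2.\tag{4.3}$$

The inner products $(\hat G^{(s)},P^{(s)}-P)$ and $(\tilde G^{(s)},Q^{(s)}-Q)$ are nonnegative, and $\hat G^{(s)}-\tilde G^{(s)}=Q^{(s)}-Q^{(s-1)}$. Convexity of the squared norm therefore gives

$$\begin{aligned}\|G-P-Q\|^2&\ge\|\hat G^{(s)}\|^2+2(\hat G^{(s)},Q^{(s-1)}-Q)-2(\tilde G^{(s)},Q^{(s)}-Q)\\&=\|\tilde G^{(s)}\|^2+\|Q^{(s)}-Q\|^2-\|Q^{(s-1)}-Q\|^2.\end{aligned}$$

Averaging over $s\le k$ and using $\|\tilde G^{(k)}\|\le\|\tilde G^{(s)}\|$ proves (4.3). Both the upper and the lower bounds will come from choices of $P$ and $Q$, which may depend on the errors.

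Next we show that for any table $Y$, with $w=1+N(Y)\log a$, there are $P'\in K_r^*$ and $Q\in K_c^*$ such that

$$\|Y-P'-Q\|^2-2(F,P'+Q)\le Caw^2,\qquad \|Q\|^2\le2\|Y\|^2+Caw^2.\tag{4.4}$$

We use alternate halvings, as in Ajtai, Komlós and Tusnády (1984). Halve $\{1,\dots,a\}$ repeatedly, as evenly as possible, until only single points remain. Let $A_s$ and $B_s$ average over the intervals of stage $s$, along rows and along columns respectively. There is an orthogonal decomposition $Y=A_0B_0Y+Y_r+Y_c$, where

$$Y_r=\sum_s(A_{s+1}-A_s)B_sY,\qquad Y_c=\sum_sA_{s+1}(B_{s+1}-B_s)Y.$$

The $s$th term of $Y_r$ has entries bounded by $CN(Y)2^s/a$, and it sums to zero over each row interval of stage $s$. Its partial row sums are thus bounded by $CN(Y)$. Those of $Y_r$ are then bounded by $C_2w$, say, and each row of $Y_r$ sums to zero. Adding $C_2w$ to the first entry of each row and subtracting it from the last produces $P'\in K_r^*$. Form $Q$ from the columns of $Y_c$ in the same way. Now (4.4) follows from (2.1), $\|Y_c\|\le\|Y\|$ and $\|A_0B_0Y\|\le N(Y)$.

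Taking $Y=\varepsilon$ would make $\|Q\|$ too large, so we first remove most of the noise within rows. Let $\lambda_0,\dots,\lambda_a$ be nonnegative numbers with $\lambda_0=\lambda_a=0$ and $|\lambda_i-\lambda_{i-1}|\le1/2$. We claim that

$$\begin{aligned}E\{\Phi_k+k^{-1}\|Q^{(k)}\|^2\}\le C\Big\{&\sum_j\sum_{i<a}\lambda_i^{1/2}(f_{i+1,j}-f_{ij})+a\sum_i(\lambda_i^{1/2}-\lambda_{i-1}^{1/2})^2\\&+\frac ak\sum_i\frac1{1+\lambda_i}+a(\log a)^3\Big\}.\end{aligned}\tag{4.5}$$

Define nodes by $i_0=0$ and $i_s=i_{s-1}+\ell_s$, where $\ell_s=\max(1,\lfloor\lambda_{i_{s-1}}\rfloor)$. Since $\lambda_i\le(a-i)/2$, the nodes end at some $i_J=a$, and $\ell_1=\ell_J=1$. On the block $i_{s-1}\le i\le i_s$ the ratio $\ell_s/(1+\lambda_i)$ lies between two positive constants. Hence adjacent blocks have comparable lengths, and $J\le C\sum_i(1+\lambda_i)^{-1}$.

Fix a row. Let $S_i$ be the partial sums of its errors, and let $\bar S$ interpolate $S$ linearly between the nodes. Let $h_s$ be the maximum of $|S-\bar S|$ on block $s$, and put $h_0=h_{J+1}=0$. Then $Eh_s^2\le C\ell_s$, and $h_s=0$ when $\ell_s=1$. Let $\Lambda$ be linear on each block, with value $h_s+h_{s+1}$ at $i_s$. Thus $\Lambda\ge|S-\bar S|$. If $\ell_s\ge2$, then $\lambda_i\ge1/2$ on block $s$ and on its neighbors. It follows that $E\Lambda_i\le C_3\lambda_i^{1/2}$ for every $i$. The numbers

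$$S_i-\bar S_i+\Lambda_i-E\Lambda_i+C_3\lambda_i^{1/2}$$

are therefore nonnegative, vanish at $i=0$ and $i=a$, and have means $C_3\lambda_i^{1/2}$. Formed in every row, they are the partial row sums of a table $P''\in K_r^*$.

Let $Y$ be the table whose partial row sums are $\bar S-\Lambda+E\Lambda$, so that

$$\varepsilon_{ij}-p''_{ij}=y_{ij}-C_3(\lambda_i^{1/2}-\lambda_{i-1}^{1/2}).$$

For $i_{s-1}<i\le i_s$, the entry of $Y$ is $(S_{i_s}-S_{i_{s-1}}-h_{s+1}+h_{s-1})/\ell_s$ minus its mean. Consequently $EY=0$ and $E\|Y\|^2\le CaJ$. Moreover, $h_s$ is a Lipschitz function of the errors in block $s$, with constant $C\ell_s^{1/2}$. The map $\varepsilon\mapsto Y$ is thus Lipschitz in the Euclidean norm with an absolute constant. Gaussian concentration and the union bound give $EN(Y)^2\le C\log a$. Now take $P'$ and $Q$ from (4.4), and use $P=P'+P''$ in (4.3). Evaluating $E(F,P'')$ by (2.1), and using $\|Q^{(k)}\|^2\le2\|Q^{(k)}-Q\|^2+2\|Q\|^2$, we obtain (4.5).

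Put $H=(a/k)^{1/3}$. If $\lambda_i=\min\{H^2,\,i/2,\,(a-i)/2\}$, the right side of (4.5) is at most $C\{aH+a(\log a)^3\}$. Since $H/a=(kn)^{-1/3}$, this proves (4.1) and the upper bound in (4.2).

For the lower bound we use a staircase. Let $\theta\in(0,1)$ be a constant to be chosen, and put

$$M=\lceil\theta^{-2}k^{1/2}H^2\rceil,\qquad f_{ij}=\frac Ma\Big\lfloor\frac{i-1}M\Big\rfloor.$$

For large $a$, and for all $k$ in the range of (4.2), we have $M\le a$ and $\theta H\ge(\log a)^3$. Until $\theta$ is chosen, the constants do not depend on it. Let $d_i$ be the distance from $i$ to the nearest multiple of $M$, and take

$$\lambda_i'=\theta^2H^2+\frac{d_i}{2k^{1/2}},\qquad \lambda_i=\min\{\lambda_i',\,i/2,\,(a-i)/2\}.$$

The first sum in (4.5) is at most $\theta aH$. Comparison with an integral gives

$$\frac1k\sum_i\frac1{\lambda'_i}\le\frac{Ca}{Mk^{1/2}}\log\frac2\theta\le C\theta^2H\log\frac2\theta\le C\theta H.$$

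The squared increments of $(\lambda_i')^{1/2}$ are at most $1/(4k\lambda_i')$. Passing from $\lambda'$ to $\lambda$ adds at most $C\log a$ to the second and third sums in (4.5). Thus

$$E\Phi_k\le C\theta aH,\qquad E\|Q^{(k)}\|^2\le C\theta kaH.\tag{4.6}$$

Let $\bar p_{ij}$ be the partial row sums of $P^{(k)}$, and put $\eta_i=a^{-1}\sum_jE\bar p_{ij}\ge0$. We shall see that $\eta_i$ is of order $H$ on the average, but much smaller at the jumps of $F$. The table

$$X=\varepsilon-P^{(k)}=\tilde G^{(k)}-F+Q^{(k)}$$

satisfies $E|X|_1\le C\theta^{1/2}/H$ by (4.6). With $\ell=\lceil H^2\rceil\le a/2$, the nonnegativity of the partial sums gives

$$\bar p_{ij}+\bar p_{i+\ell,j}\ge\Big|\sum_{i<l\le i+\ell}\varepsilon_{lj}\Big|-\sum_{i<l\le i+\ell}|x_{lj}|.$$

Take expectations, average over $j$ and sum over $0\le i\le a-\ell$. The result is

$$2\sum_i\eta_i\ge aH(1/3-C\theta^{1/2}).\tag{4.7}$$

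On the other hand, (2.1) and (4.6) give

$$M\sum_{0\le sM<a}\eta_{sM}=-E(F,P^{(k)})\le C\theta aH.$$

Let $\beta_i=a^{-1}\sum_jE(\tilde g^{(k)}_{ij}-f_{ij})$ be the average bias in column $i$. The columns of $Q^{(k)}$ sum to zero, so $\eta_i-\eta_{i-1}=-\beta_i$. Comparing each $\eta_i$ with its value at the preceding multiple of $M$, we find

$$\sum_i\eta_i\le C\theta aH+M\sum_i|\beta_i|.\tag{4.8}$$

Now fix $\theta$ so small that (4.7) and (4.8) imply $M\sum_i|\beta_i|\ge aH/12$. Then

$$a^{-1}\sum_i|\beta_i|\ge\frac{H}{12M}\ge\frac{c}{k^{1/2}H}=c(kn)^{-1/6}.$$

By Jensen's inequality, $\mathcal R_k$ is at least the square of the left side. ∎

**5. OTHER POINTS.** The symmetry of the limit in (3.7) yields confidence intervals by the device of Kuchibhotla, Balakrishnan and Wasserman (2024). Divide the rows into six groups according to their indices modulo 6. Run one cycle on each group, and read off its estimate at the cell of column $i$ nearest to $(i,j)$. Under the assumptions of Theorem 3.2, the proof of (3.7) applies to every group, and the displacement changes $f$ by only $O(1/b)=o(\rho)$. The six estimates are independent, and each lies on a given side of $f_{ij}$ with limiting probability $1/2$. The interval from the smallest to the largest therefore covers $f_{ij}$ with probability tending to $31/32$. Its length is $O_p(\rho)$.

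One need not know in advance whether the surface is smooth. In the setting of Section 4, put $t_n=n^{-1/4}(\log n)^2$. Report $\tilde G^{(1)}$ if $|\tilde G^{(1)}-G^*|_1\le t_n$, and report $G^*$ otherwise. The reported table is always isotonic. Taking $Y=\varepsilon$ in (4.4) and letting $k\to\infty$ in (4.3) gives

$$|G^*-F|_1\le Cn^{-1/4}\{1+N(\varepsilon)\log n\}.$$

The rule thus has mean absolute error $O(t_n)$, uniformly in $F$. Also, the event $|G^*-F|_1>t_n/2$ requires $N(\varepsilon)>c\log n$, so its contribution to the expected error is smaller than any power of $n$. Outside this event, $G^*$ is reported only when it is closer to $F$ than $\tilde G^{(1)}$ is. Hence the rule has mean absolute error $O(n^{-5/18})$ whenever (A1) holds as well.

Theorem 3.1 does not conflict with the local minimax bound of Han and Zhang (2020), which allows monotone perturbations with no bound on their second derivatives. Nor is the improvement confined to exceptional surfaces. The constants in Theorem 3.1 depend on $f$ only through upper and lower bounds on $f_x$ and $f_y$ and an upper bound on the second derivatives. A kernel estimator with a suitable bandwidth does better still under (A1); our comparison is with isotonic procedures that involve no such choice.

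Finally, the gain on a square table is a factor $n^{1/36}$ up to logarithms, and we make no claim about tables as small as those of Kolen and Whitney. We have not treated unequal weights. Under (A1) we have also not determined how fast $k$ may grow with $n$ before the advantage of stopping is lost.

**REFERENCES**

Aizenman, M. & Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130, 489-528.

Ajtai, M., Komlós, J., & Tusnády, G. (1984). On optimal matchings. *Combinatorica* 4, 259-264.

Banerjee, M., Durot, C., & Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* 47, 720-757.

Barlow, R.E., Bartholomew, D.J., Bremner, J.M., & Brunk, H.D. (1972). *Statistical Inference under Order Restrictions.* Wiley, New York.

Brunk, H.D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference.* Cambridge University Press.

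Chambolle, A. & Pock, T. (2015). A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.* 1, 29-54.

Chatterjee, S., Guntuboyina, A., & Sen, B. (2018). On matrix estimation under monotonicity constraints. *Bernoulli* 24, 1072-1100.

Dai, R., Song, H., Barber, R.F., & Raskutti, G. (2020). The bias of isotonic regression. *Electron. J. Statist.* 14, 801-834.

Deng, H., Han, Q., & Zhang, C.-H. (2021). Confidence intervals for multiple isotonic regression and other monotone models. *Ann. Statist.* 49, 2021-2052.

Deutsch, F. & Hundal, H. (1994). The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case. *Numer. Funct. Anal. Optim.* 15, 537-565.

Dykstra, R.L. & Robertson, T. (1981). An algorithm for isotonic regression in the plane. Technical Report 101, Department of Statistics, University of Missouri-Columbia.

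Guyader, A., Hengartner, N., Jégou, N., & Matzner-Løber, E. (2015). Iterative isotonic regression. *ESAIM Probab. Stat.* 19, 1-23.

Han, Q. & Zhang, C.-H. (2020). Limit distribution theory for block estimators in multiple isotonic regression. *Ann. Statist.* 48, 3251-3282.

Kim, J. & Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191-219.

Kolen, M.J. & Whitney, D.R. (1978). Methods of smoothing double-entry expectancy tables applied to the prediction of success in college. *J. Educational Measurement* 15, 201-211.

Kuchibhotla, A.K., Balakrishnan, S., & Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. Roy. Statist. Soc. Ser. B* 86, 586-622.

Makowski, G.G. (1974). Consistency on logarithmic convergence for iterated nondecreasing regression estimators. Unpublished manuscript, as cited by Dykstra and Robertson (1981).

Yang, F. & Barber, R.F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Statist.* 13, 646-677.

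Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* 30, 528-555.
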